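# Mining Small and Precise Process Models: Local Convex Rules and Cyclic Marked Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mined process model should be small, and it should admit few extraneous executions. We show that these goals are compatible for two kinds of model.

The first kind is a finite set of closed convex rules, each involving at most $k$ of the $n$ numerical attributes of an execution. If the admitted region has positive finite volume, then $O_k(n/\varepsilon^{2k})$ of the rules admit at most $\exp(\varepsilon n)$ times that volume. The same holds for every log-concave density. This is a quantitative Helly theorem whose loss per dimension is arbitrarily close to 1. Without locality, that loss can be of order $\sqrt n$.

The second kind is a marked graph, which has cycles and concurrency but no choice. Every live marked graph on $n$ activities has a subgraph with $O(n\varepsilon^{-5}\log(2/\varepsilon))$ edges whose entropy per event is larger by at most $\varepsilon$.

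For fixed $k$ and $\varepsilon$, both results give randomized polynomial-time miners that generalize from a nearly linear number of executions.

## 1 Introduction

A process miner reads a log of past executions and returns a model that admits them. The model usually admits other executions too. Agrawal, Gunopulos and Leymann [AGL98] called these *extraneous*. They asked for graphs with few edges, and left open how extraneous executions should be defined and minimized.

The two aims conflict. A model is most precise when it retains every constraint that the log satisfies, but a graph of this kind can have quadratically many irredundant edges. If constraints may also refer to times and outputs, their number can grow without bound as the log grows. The question is how much precision a small model must give up.

**Contribution** We measure precision by the logarithm of the amount of behavior admitted, per attribute or per event. For two classes of models and any fixed $\varepsilon>0$, we mine a model with the following properties.

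- *Fitness*: It admits every execution in the log.
- *Size*: It has $O(n)$ constraints.
- *Precision*: It is within $\varepsilon$ of the most precise fitting model in the class, whatever the size of that model.
- *Generalization*: A nearly linear number of independent executions suffices for it to admit most future ones, under any distribution.

The first class consists of convex rules on a bounded number of attributes each. The underlying result, Theorem 5, is geometric and allows arbitrary real coefficients and curved boundaries.

The second class consists of marked graphs, for logs in which all activities of an execution occur equally often. Theorem 9 bounds the number of edges independently of the token counts and of the number of iterations. Applying Theorem 5 to the unrolled process would not do this, since it may retain different edges in different iterations.

Section 7 shows that convexity is needed and that the exponent of $1/\varepsilon$ must grow linearly with $k$. Our positive results do not cover executions that skip activities, which is the setting in which [AGL98] posed their question. There we show only that exact minimization is NP-hard.

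**Related research** Region theory yields a most precise Petri net for a log [BDLM07], and Carmona and Cortadella mine nets from polyhedra that enclose the log [CC14]. Methods for simplifying a mined net are also known [FA13]. We know of no earlier method for cyclic concurrent models that guarantees both linear size and nearly optimal precision. Measuring precision by growth rates follows Polyvyanyy et al. [PSW+20].

The closest geometric results are the quantitative Helly theorems begun by Bárány, Katchalski and Pach [BKP82]. Naszódi [Nas16] selects $2n$ half-spaces with a volume loss of $(Cn)^{2n}$, and Brazitikos [Bra17] selects $O(n)$ with a loss of $(Cn)^n$. Friedland [Fri26] has recently obtained sharper bounds of this type for log-concave functions. For unrestricted half-spaces, the Euclidean ball forces a loss of at least $(cn)^{n/2}$ on every selection of linear size [CP88] [Glu89]. We show that locality reduces the loss to $\exp(\varepsilon n)$.

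Our proofs borrow several ideas. Lemma 2 is an elementary instance of the container method [KW82] [BMS15] [ST15], closest in spirit to Theorem B of Campos and Samotij [CS24]. Passing to averages of a few constraints is in the spirit of Maurey's empirical method, as used in [CP88]. The centroid argument in Lemma 7 is a coarse version of Spingarn's inequality for sections and projections [Spi93]. Counting orders by volumes is due to Stanley [Sta86], and retiming to Leiserson and Saxe [LS91].

**Organization of the paper** Section 2 defines the models. Section 3 shows that every large system of local inequalities has a member that matters little, and Section 4 turns this into an algorithm. Section 5 treats cycles, Section 6 unseen executions, and Section 7 lower bounds. Section 8 is a summary.

## 2 Process model

We first regard an execution as a vector of $n$ attributes, such as the start times, end times and outputs of its activities.

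**Definition 1 (Rule model)** A *$k$-local rule* is a closed convex subset of $\mathbb R^n$ in which membership depends on at most $k$ coordinates. A *rule model* is a finite set of such rules. Its *region* is their intersection.

**Example 1** The conditions "$A$ ends before $B$ starts" and "the amount paid is at most 1.1 times the amount approved" are 2-local when read as weak inequalities. The condition "$B$ takes at most twice as long as $A$" is 4-local.

Logs have finite resolution. We take a logged execution to be a cube $z+[0,1]^n$ with $z\in\{0,\dots,B-1\}^n$. A rule model *admits* the execution if its region contains the cube. The *volume* of the model is that of its region inside $[0,B]^n$.

For cyclic processes we distinguish the occurrences $v_1,v_2,\dots$ of an activity $v$, as in Section 5 of [AGL98]. The resulting model is that of [CHEP71].

**Definition 2 (Marked graph)** A *marked graph* $G$ on a set $V$ of $n$ activities is a finite set of edges $(u,v,c)$, where $u\ne v$ and $c\ge0$ is an integer *token count*. An *$r$-round execution*, for $r\ge1$, is a word containing each activity $r$ times in which $u_i$ precedes $v_{i+c}$ for every edge and every $1\le i\le r-c$. Equivalently, $\#v-\#u\le c$ in every prefix. The graph is *live* if its edges with $c=0$ form no directed cycle.

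Let $N_r(G)$ be the number of $r$-round executions. It is positive when $G$ is live. Executions can be concatenated, so $N_{r+r'}\ge N_rN_{r'}$, and the following limit exists.

**Definition 3 (Entropy)** The *entropy* of a live marked graph is
$$h(G)=\lim_{r\to\infty}\frac{\ln N_r(G)}{nr}=\sup_r\frac{\ln N_r(G)}{nr}.$$

**Problem statement.** Let $0<\varepsilon\le1$.

*Problem 1: Rule mining.* Find a small $k$-local rule model that admits the log and has at most $\exp(\varepsilon n)$ times the volume of any other such model.

*Problem 2: Cyclic graph mining.* Given a log of words, each containing all activities equally often, find a small marked graph that admits the log and has entropy within $\varepsilon$ of the least possible.

Throughout, a *log-concave measure* is a measure with an integrable log-concave density. We use three published facts.

- Integrating some variables out of a log-concave function leaves a log-concave function (Prékopa's theorem [Pre73]). It implies $\operatorname{vol}\frac{C+C'}2\ge\sqrt{\operatorname{vol}C\operatorname{vol}C'}$ for bounded convex sets.
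- A nonnegative random variable $Y$ with a log-concave density satisfies $\mathbb EY^p\le p!\,(\mathbb EY)^p$ for integers $p\ge1$ [KPB61]. Hence
$$\mathbb E\exp\big(Y/(2\,\mathbb EY)\big)\le2.\tag{1}$$
- The volume of a full-dimensional rational polytope, given by inequalities, can be estimated to relative error $\xi$ in randomized time polynomial in the input size, in $1/\xi$, and in the logarithm of the inverse failure probability [DFK91].

## 3 Finding a dispensable inequality

Let $\mu$ be a log-concave measure on $\mathbb R^n$, and let $(g_e)_{e\in E}$ be a finite family of nonconstant affine functions. For $F\subseteq E$ put
$$K_F=\{x: g_e(x)\ge0\text{ for all }e\in F\}.$$
Assume $\mu(K_E)>0$. The cost of deleting $e$ is
$$\delta_e=\frac{\mu(K_{E\setminus\{e\}})}{\mu(K_E)}-1.$$
In this section, $\Pr$ and $\mathbb E$ refer to $\mu$ conditioned on $K_E$.

We argue by contradiction. If all deletions are costly, then the inequalities that are nearly tight at a random point behave like a sparse random subset of $E$. Locality makes such behavior impossible.

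**Lemma 1** *Suppose $\delta_e\ge t>0$ for every $e$. Then the functions $g_e$ can be multiplied by positive constants so that:*

*(a) $\Pr[g_e<1]\le2t$ for every $e$;*

*(b) $\Pr[g_e\ge\theta\text{ for all }e\in F]\le\exp(-\theta t|F|)$ for all $F\subseteq E$ and $\theta>0$;*

*(c) $\sum_e\mathbb Eg_e\le n/t$.*

**Proof:** Normalize $\mu(K_E)=1$. For $z\in\mathbb R^E$ let
$$\Psi(z)=\mu\{x:g_e(x)\ge z_e\text{ for all }e\}.$$
This function is continuous, and it is log-concave by Prékopa's theorem. Since $\Psi(0)=1$, the function $\ln\Psi$ has a supergradient $-\lambda$ at $0$. Thus, for every $z$,
$$\Psi(z)\le\exp(-\langle\lambda,z\rangle).\tag{2}$$

Fix $e$. Under the restriction of $\mu$ to $K_{E\setminus\{e\}}$, the value of $g_e$ has a log-concave density $\varphi$. This density has mass $\delta_e$ on the negative half-line and mass 1 on the positive half-line, so it is positive and continuous at 0. The partial derivative of $\Psi$ at 0 in coordinate $e$ is therefore $-\varphi(0)$, and $\lambda_e=\varphi(0)>0$. Rescale each $g_e$ so that $\lambda_e=t$. Then (b) is a case of (2).

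The function $\Phi(a)=\int_{-\infty}^a\varphi$ is log-concave, with $\Phi(0)=\delta_e$ and $\Phi'(0)=t$. Since $t/\delta_e\le1$,
$$\Pr[g_e<1]=\Phi(1)-\Phi(0)\le\delta_e\big(\exp(t/\delta_e)-1\big)\le2t.$$
This proves (a).

For (c), let $f$ be the density of $\mu$, let $\bar x=\mathbb Ex$, and let $0<\alpha<1$. The map $x\mapsto(1-\alpha)x+\alpha\bar x$ sends $K_E$ into the set where $g_e\ge\alpha\,\mathbb Eg_e$ for all $e$. By (2) and the log-concavity of $f$,
$$\exp\Big(-\alpha t\sum_e\mathbb Eg_e\Big)\ge(1-\alpha)^n\int_{K_E}f(x)^{1-\alpha}f(\bar x)^\alpha\,dx=(1-\alpha)^nf(\bar x)^\alpha\,\mathbb Ef^{-\alpha}.$$
The function $f^{-\alpha}$ is convex, so the right side is at least $(1-\alpha)^n$ by Jensen's inequality. Take logarithms, divide by $\alpha$, and let $\alpha\to0$. □

**Lemma 2** *Let $\mathcal T$ be a family of subsets of a $\sigma$-element set, and let $1\le j\le\sigma$. Suppose that fewer than $(\sigma/2)^j$ ordered $j$-tuples of distinct elements lie inside members of $\mathcal T$. Then there are at most $(3\sigma/j)^j$ sets, each of size at most $\sigma/2+j$, such that every member of $\mathcal T$ is contained in one of them.*

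**Proof:** Call a $j$-set *rich* if it lies inside a member of $\mathcal T$. Working downward, call a smaller set $S$ rich if $S\cup\{e\}$ is rich for at least $\sigma/2$ elements $e\notin S$. By hypothesis, the empty set is not rich.

For each non-rich $S$ with $|S|<j$, let
$$C(S)=S\cup\{e\notin S:S\cup\{e\}\text{ is rich}\}.$$
These sets have the stated size, and there are at most $\sum_{i<j}\binom\sigma i\le(3\sigma/j)^j$ of them.

Given $T\in\mathcal T$, take a maximal non-rich set $S$ among its subsets of size at most $j$. All $j$-subsets of $T$ are rich, so $|S|<j$. Maximality gives $T\subseteq C(S)$. □

**Lemma 3** *For every $k$ there is a constant $d_k$ with the following property. If each $g_e$ depends on at most $k$ coordinates and $d=|E|/n\ge d_k$, then some $e$ has*
$$\delta_e<d^{-1-1/(2k)}.$$

**Proof:** Put
$$q=d^{-1/(2k)},\qquad t=q/d=q^{2k+1},\qquad \ell=\ln d,\qquad \theta=\frac1{8k+4}.$$
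Suppose $\delta_e\ge t$ for every $e$.

We may replace $\mu$ by a product of copies of itself, with a copy of every inequality on each factor. This changes neither $d$ nor the costs. So we may assume that $n$ is as large as we wish in terms of $d$ and $k$.

Scale the $g_e$ as in Lemma 1, and note that $t|E|=qn$. By (c), there is a set $U\subseteq E$ of size $\sigma=\lceil|E|/2\rceil$ on which $\mathbb Eg_e\le2/q$. Let $j=\lfloor qn/\ell^2\rfloor$. For $d_k$ and $n$ large enough,
$$j\ge\frac{qn}{2\ell^2},\qquad kj\le n,\qquad j\le\frac\sigma4,\qquad\frac{8\sigma}j\le d^2,\qquad 8t\le1.$$

*Typical points.* Let $X$ be the set of $x\in K_E$ such that
$$|\{e\in U:g_e(x)<1\}|\le8t\sigma\qquad\text{and}\qquad\sum_{e\in U}\exp(qg_e(x)/4)\le8\sigma.$$
By (a), (1) and Markov's inequality, each condition fails with probability at most $1/4$. Hence $\Pr[X]\ge1/2$. For $x\in X$ let
$$T(x)=\{e\in U:g_e(x)<\theta\}.$$
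We will apply Lemma 2 to the family of these sets.

*Classes of averages.* For a $j$-set $J\subseteq U$ let $g_J=\frac1j\sum_{e\in J}g_e$. On $X$, convexity gives $\exp(qg_J/4)\le8\sigma/j\le d^2$. Therefore
$$0\le g_J(x)\le M:=8\ell/q\qquad(x\in X).$$

Assign to each $J$ a set of $kj$ coordinates that includes all those used by its members. This divides the $j$-sets into at most $\binom n{kj}\le(6\ell^2/q)^{kj}$ groups.

Within one group, the functions $g_J$ span a space of dimension at most $kj+1$. The quantity $\sup_{x\in X}|g(x)|$ is finite on this space, and it is a norm because $X$ has positive volume. A ball of radius $M$ in a normed space of dimension $D$ can be covered by $(1+4M/\theta)^D$ balls of radius $\theta/2$, by the usual volume comparison. Also, $1+4M/\theta\le33\ell/(\theta q)$, which is at most $2^j$ for large $n$.

The $j$-sets can thus be partitioned into at most
$$\big(C_k\,\ell^{3k}q^{-2k}\big)^j\tag{3}$$
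classes, where $C_k$ depends only on $k$, so that $|g_J-g_{J'}|\le\theta$ on $X$ whenever $J$ and $J'$ share a class.

*The size of a class.* Consider a class containing a set $J_0\subseteq T(x)$ for some $x\in X$. Every $J$ in this class has $g_J(x)<2\theta$. All $g_e(x)$ are nonnegative, so at least $(1-2\theta)j$ members of $J$ have $g_e(x)<1$. At most $8t\sigma$ elements of $U$ have that property. Choosing first the positions of these members, we see that the class accounts for at most
$$2^j\sigma^j(8t)^{(1-2\theta)j}\le\big(16\,\sigma\,q^{2k+1/2}\big)^j\tag{4}$$
ordered tuples. Here we used $(2k+1)(1-2\theta)=2k+\frac12$.

By (3) and (4), at most $(16C_k\ell^{3k}\sqrt q\,\sigma)^j$ ordered tuples lie inside sets $T(x)$. Since $\ell^{3k}\sqrt q\to0$ as $d\to\infty$, this is less than $(\sigma/2)^j$ when $d_k$ is large enough.

*The contradiction.* Lemma 2 gives at most $d^{2j}\le\exp(2qn/\ell)$ subsets of $U$ such that each $T(x)$ lies inside one of them. Each such subset omits at least $\sigma/4\ge|E|/8$ elements of $U$. If it contains $T(x)$, then $g_e(x)\ge\theta$ for every omitted $e$. By (b) and a union bound,
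$$\frac12\le\Pr[X]\le\exp\Big(\frac{2qn}\ell-\frac{\theta qn}8\Big).$$
This is false when $\ell>16/\theta$ and $n$ is large. □

## 4 The pruning algorithm

The exponent in Lemma 3 is smaller than $-1$. The costs of successive deletions therefore have a sum that is bounded independently of the initial number of inequalities.

**Algorithm 1 (Prune)** *Given $\mu$, $k$-local inequalities $E$ with $\mu(K_E)>0$, and $\varepsilon$, find a small subset of $E$.*

1. *Set $F=E$ and $s_0=\lceil n\max\{d_k,(8k/\varepsilon)^{2k}\}\rceil$.*
2. *While $|F|>s_0$:*
   - *(a) For each $e\in F$, estimate $\ln\mu(K_{F\setminus\{e\}})$ to within $\varepsilon n/(8|E|)$.*
   - *(b) Delete from $F$ an element with the smallest estimate.*
3. *Return $F$.*

**Theorem 4** *Algorithm 1 returns $O_k(n/\varepsilon^{2k})$ inequalities with $\mu(K_F)\le\exp(\varepsilon n/2)\,\mu(K_E)$. If the inequalities are rational and $\mu$ is Lebesgue measure on a given rational polytope, it can be run in randomized polynomial time and succeeds with high probability.*

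**Proof:** Apply Lemma 3 to the current set $F$. When $|F|=s$, the next deletion increases $\ln\mu(K_F)$ by at most $(n/s)^{1+1/(2k)}+\varepsilon n/(4|E|)$. The total increase is at most
$$\int_{s_0}^\infty(n/s)^{1+1/(2k)}\,ds+\frac{\varepsilon n}4=2kn\Big(\frac n{s_0}\Big)^{1/(2k)}+\frac{\varepsilon n}4\le\frac{\varepsilon n}2.$$
At most $|E|^2$ volume estimates are needed. □

**Theorem 5 (Helly theorem for local rules)** *Let $K$ be the intersection of finitely many $k$-local rules in $\mathbb R^n$. Let $\mu$ be a log-concave measure or Lebesgue measure, with $0<\mu(K)<\infty$. For every $0<\varepsilon\le1$, some $O_k(n/\varepsilon^{2k})$ of the rules have an intersection of measure at most $\exp(\varepsilon n)\,\mu(K)$.*

**Proof:** First let $\mu$ be finite. Each rule is an intersection of countably many half-spaces on its own coordinates. Finitely many of all these half-spaces therefore have an intersection of measure at most $\exp(\varepsilon n/2)\,\mu(K)$. Apply Theorem 4 to them, and replace each surviving half-space by the rule it came from. The replacement can only shrink the intersection.

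For Lebesgue measure, apply the finite case to its restrictions to balls about the origin. There are finitely many subfamilies, so one of them works for arbitrarily large radii. Monotone convergence completes the proof. □

**Algorithm 2 (Rules)** *Given a log of $m$ cubes in $[0,B]^n$, with $n\ge k$, find a small rule model.*

1. *For each set of $k$ coordinates, project the cubes onto these coordinates and list the facet inequalities of their convex hull.*
2. *Run Algorithm 1 on all the listed inequalities, with Lebesgue measure on $[0,B]^n$, and return the result.*

**Theorem 6** *For fixed $k$, Algorithm 2 solves Problem 1 with high probability, using $O_k(n/\varepsilon^{2k})$ linear rules. Its running time is polynomial in $n$, $m$, $\log B$ and $1/\varepsilon$.*

**Proof:** For fixed $k$, step 1 takes polynomial time. The polytope it defines contains the logged cubes, so it has positive volume. A $k$-local rule that admits the log contains the cylinder over one of the convex hulls. Hence every fitting model contains this polytope, and Theorem 4 applies. □

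## 5 Finding small graphs with cycles

We reduce entropy to a volume in $nL$ dimensions, where $L$ depends only on $\varepsilon$. The first $L$ rounds of the process do not suffice, because edges with at least $L$ tokens have no effect on them. We must consider windows that start in other states as well.

For $y\in\mathbb Z^V$, let $G^y$ be obtained by giving each edge $(u,v,c)$ the count $c^y=c+y_u-y_v$. Call $y$ *valid* for $G$ if all these counts are nonnegative. The total count around each cycle is unchanged, so liveness is preserved. Define
$$h_L(G)=\max_{y\text{ valid}}\frac{\ln N_L(G^y)}{nL}.$$

A *schedule of period $r$* is an array $(x_{v,i})_{v\in V,\,i\in\mathbb Z}$ of reals with $x_{v,i}\le x_{v,i+1}$ and $x_{v,i+r}=x_{v,i}+r$. It *obeys* an edge $(u,v,c)$ if $x_{u,i}\le x_{v,i+c}$ for every $i$.

Any $r$ consecutive entries for each activity serve as coordinates, and all such choices give the same volume on $\mathbb R^{nr}$. Periodicity and monotonicity imply
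$$|(x_{v,i}-i)-(x_{v,i'}-i')|\le r\qquad\text{for all }i,i'.\tag{5}$$

**Lemma 7** *Every live marked graph $G$ and every integer $L\ge1$ satisfy*
$$h_L(G)\le h(G)\le h_L(G)+\frac{5+\ln(L+1)}L.$$

**Proof:** Let $y$ be valid. After adding a constant, assume $0\le y_v\le p$ for all $v$. By validity, the sets $\{v_i:i\le y_v\}$ and $\{v_i:i\le y_v+r\}$ are closed under required predecessors. We can therefore form an $(r+p)$-round execution of $G$ by listing the first set, then any $r$-round execution of $G^y$, and then the remaining occurrences. Thus $N_{r+p}(G)\ge N_r(G^y)$ for every $r$. It follows that $h(G)\ge h(G^y)\ge\ln N_L(G^y)/(nL)$, which is the first inequality.

For the second, let $r=bL$, where $b$ is an integer that will tend to infinity. Let $K$ be the set of schedules of period $r$ that obey $G$ and satisfy
$$\Big|\frac1r\sum_{i=1}^r(x_{v,i}-i)\Big|\le r\qquad\text{for all }v.$$
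By (5), $|x_{v,i}-i|\le2r$ on $K$, so $K$ is a polytope. Assigning increasing times in $[0,r]$ to the events of an execution gives a point of $K$. Hence
$$\operatorname{vol}K\ge N_r(G)\,\frac{r^{nr}}{(nr)!}.\tag{6}$$

The shift that replaces $x_{v,i}$ by $x_{v,i+1}-1$ is an affine bijection of $K$. It fixes the centroid, which must therefore have the form $\bar x_{v,i}=i+\pi_v$. Put $y_v=-\lceil\pi_v\rceil$. The centroid obeys $G$, so $\pi_u\le\pi_v+c$ on every edge, and $y$ is valid.

For $w\in\mathbb R^{V\times\{0,\dots,b-1\}}$ define
$$Z(w)=\operatorname{vol}\{x\in K:\ w_{v,a}\le x_{v,y_v+aL}\le w_{v,a}+1\text{ for all }v,a\}.$$
This function is log-concave by Prékopa's theorem. Let $x$ be uniform in $K$, and let $W_{v,a}=\lfloor x_{v,y_v+aL}\rfloor$.

For each $v$, the entry $W_{v,0}$ has at most $4r+1$ possible values. The $b$ increments over one period are nonnegative integers with sum $r$, so they have at most $\binom{r+b}b\le(3(L+1))^b$ possible values. Thus $W$ takes at most
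$$\Lambda=(4r+1)^n\,(3(L+1))^{nb}$$
values, and its Shannon entropy $H(W)$ is at most $\ln\Lambda$. Since $\Pr[W=w]=Z(w)/\operatorname{vol}K$, Jensen's inequality gives
$$\ln Z(\mathbb EW)\ge\mathbb E\ln Z(W)=\ln\operatorname{vol}K-H(W)\ge\ln\operatorname{vol}K-\ln\Lambda.\tag{7}$$

The choice of $y$ gives $\mathbb EW_{v,a}\in[aL-2,aL]$. In the set measured by $Z(\mathbb EW)$ we therefore have $x_{v,y_v+aL}\in[aL-2,aL+1]$. By periodicity this also holds for $a=b$.

For each $0\le a<b$, the $nL$ coordinates $x_{v,y_v+aL+i}$ with $v\in V$ and $1\le i\le L$ thus lie in one interval of length $L+3$. Apart from ties, which have volume zero, their order is an $L$-round execution of $G^y$. Using $\ln p!\ge p\ln p-p$, we obtain
$$\ln Z(\mathbb EW)\le b\ln\Big(N_L(G^y)\frac{(L+3)^{nL}}{(nL)!}\Big)\le nr\Big(h_L(G)+\frac3L+1-\ln n\Big).\tag{8}$$

Combine (6), (7) and (8), divide by $nr$, and let $b\to\infty$. Then
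$$\frac1{nr}\ln\frac{r^{nr}}{(nr)!}\to1-\ln n\qquad\text{and}\qquad\frac{\ln\Lambda}{nr}\to\frac{\ln(3(L+1))}L.$$
The claim follows because $3+\ln3<5$. □

Now fix a live graph $G$ with token counts at most $c^*$. Put $R=n(c^*+L)+2L$, and let $P$ be the polytope of schedules of period $L$ with $|x_{v,0}|\le R$ for all $v$. For a subgraph $Q\subseteq G$, let $P_Q$ be the part of $P$ that obeys $Q$.

Deleting edges can make new vectors $y$ valid. The next lemma shows that a single comparison of volumes controls all of them.

**Lemma 8** *The polytope $P_G$ has positive volume. If $Q\subseteq G$ and $\operatorname{vol}P_Q\le\exp(\eta nL)\operatorname{vol}P_G$, then*
$$h_L(Q)\le h_L(G)+2\eta+\frac{2\ln(8L+1)}L.$$

**Proof:** The *cell* of $y\in\mathbb Z^V$ consists of the schedules of period $L$ with $x_{v,y_v}<0\le x_{v,y_v+1}$ for every $v$. The cells are convex and partition the schedules. In the cell of $y$, the entries $x_{v,y_v+1},\dots,x_{v,y_v+L}$ range over all nondecreasing sequences in $[0,L)$. In particular $x_{v,y_v}\in[-L,0)$, so (5) gives
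$$|x_{v,0}+y_v|\le2L.\tag{9}$$

If $y$ is not valid for $Q$, then no schedule in its cell obeys $Q$. Indeed, an edge with $c^y<0$ would give
$$0\le x_{u,y_u+1}\le x_{v,y_u+1+c}\le x_{v,y_v}<0.$$
If $y$ is valid, then up to ties a schedule in its cell obeys $Q$ exactly when its events in $[0,L)$ form an execution of $Q^y$. These schedules have volume $\omega N_L(Q^y)$, where $\omega=L^{nL}/(nL)!$. Taking $Q=G$ and $y=0$ shows that $\operatorname{vol}P_G>0$.

The maximum defining $h_L(Q)$ is attained at some $y^*\in[0,n(c^*+L)]^V$. To see this, note that $N_L(Q^y)$ depends only on the numbers $\min(c^y,L)$. Suppose two consecutive values in the sorted list of the $y_v$ differ by more than $c^*+L$. By validity, no edge of $Q$ goes from below this gap to above it. If we shrink the gap to $c^*+L$, edges in the other direction still have $c^y\ge L$. So we may shrink every such gap and then translate $y$.

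Let $C$ be the part of the cell of $y^*$ that obeys $Q$. By (9), $C\subseteq P_Q$. Let $C_y$ be the part of $P_G$ in the cell of $y$. Then
$$\operatorname{vol}C=\omega\exp(nL\,h_L(Q))\qquad\text{and}\qquad\operatorname{vol}C_y\le\omega\exp(nL\,h_L(G)).$$

Each set $(C+C_y)/2$ lies in the convex set $P_Q$. If it contains a point $z$, then (9) gives $|y_v+y_v^*+2z_{v,0}|\le4L$ for all $v$. No point therefore lies in more than $(8L+1)^n$ of these sets. It follows that
$$(8L+1)^n\operatorname{vol}P_Q\ge\sum_y\sqrt{\operatorname{vol}C\operatorname{vol}C_y}\ge\exp\Big(\frac{nL}2\big(h_L(Q)-h_L(G)\big)\Big)\operatorname{vol}P_G.$$
Taking logarithms proves the lemma. □

**Algorithm 3 (Marked graphs)** *Given a nonempty log of words, each containing all activities equally often, find a small marked graph.*

1. *For each ordered pair $u\ne v$, put into $G$ the edge $(u,v,c)$, where $c$ is the maximum of $\#v-\#u$ over all prefixes of logged words.*
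2. *Choose the least integer $L\ge1$ with $5+\ln(L+1)+2\ln(8L+1)\le\varepsilon L/2$.*
3. *Write each edge as $L$ inequalities on schedules of period $L$.*
4. *Run Algorithm 1 on these inequalities, with $k=2$, accuracy $\varepsilon/2$, and Lebesgue measure on $P$.*
5. *Return the graph $Q$ of all edges with at least one surviving inequality.*

**Theorem 9** *For $0<\varepsilon\le1$, every live marked graph $G$ on $n$ activities has a subgraph $Q$ with $O(n\varepsilon^{-5}\log(2/\varepsilon))$ edges and $h(Q)\le h(G)+\varepsilon$. Algorithm 3 solves Problem 2 with this many edges, in randomized polynomial time and with high probability.*

**Proof:** Apply steps 2–5 to any live $G$. We have $L=O(\varepsilon^{-1}\log(2/\varepsilon))$, and each inequality involves two of the $nL$ coordinates. By Theorem 4, $O(nL/\varepsilon^4)$ inequalities survive, which bounds the number of edges.

Restoring the other inequalities of the selected edges can only reduce the volume. Hence $\operatorname{vol}P_Q\le\exp(\varepsilon nL/4)\operatorname{vol}P_G$. Lemmas 7 and 8 give
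$$h(Q)\le h_L(G)+\frac\varepsilon2+\frac{2\ln(8L+1)+5+\ln(L+1)}L\le h(G)+\varepsilon.$$

The graph $G$ of step 1 admits the log, and so does its subgraph $Q$. The graph $G$ is live because its token-free edges follow the order of first occurrences in any logged word. In any marked graph that admits the log, every edge has at least as many tokens as the corresponding edge of $G$. Such a graph admits every execution of $G$, so $G$ has the least possible entropy. The running time follows from Theorem 4. □

The same lemmas estimate entropy without constructing the state space, which can be exponentially large. By (9), at most $(2R+4L+1)^n$ cells meet $P$. As shown in Lemma 8, one cell inside $P$ attains $h_L(G)$. Hence $\ln(\operatorname{vol}P_G/\omega)/(nL)$ is within $O(\ln R/L)$ of $h(G)$. One volume estimate with polynomially large $L$ therefore gives $h(G)$ to within $\varepsilon$.

## 6 Unseen executions

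The small size of the output yields a guarantee for future executions, by the counting argument of [BEHW87].

**Theorem 10** *Suppose the log consists of $m$ independent draws from an arbitrary distribution on executions. With probability at least $1-\gamma$, the mined model rejects a fresh draw with probability at most $\beta$ in each of the following cases, for suitable constants $C'_k$ and $C'$.*

*(a) Algorithm 2 is used, and*
$$m\ge\frac{C'_k\,n\varepsilon^{-2k}\ln(2nB)+\ln(1/\gamma)}\beta.$$

*(b) Algorithm 3 is used, every execution contains all activities equally often and at most $r^*$ times, and*
$$m\ge\frac{C'n\varepsilon^{-5}\ln(2/\varepsilon)\ln(2nr^*)+\ln(1/\gamma)}\beta.$$

**Proof:** In (a), a facet inequality is specified by $k$ coordinates, $k$ integer points and a side. There are at most $\Gamma=2n^k(B+1)^{k^2}$ possibilities. In (b), there are at most $\Gamma=n^2(r^*+1)$ possible edges.

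If $s$ bounds the size of the output, there are at most $(\Gamma+1)^s$ possible outputs. A fixed model with rejection probability above $\beta$ admits the whole log with probability at most $\exp(-\beta m)$. Both algorithms always return a model that admits the log, so a union bound proves the theorem. □

## 7 Limits

We first show that the exponent in Theorem 5 has the right order of growth in $k$.

**Theorem 11** *Fix $k\ge2$. For every sufficiently small $\varepsilon$ and every sufficiently large $n$, the conclusion of Theorem 5 can require $\Omega_k(n/\varepsilon^{k-1})$ rules.*

**Proof:** Use Lebesgue measure on $[0,k]^n$ and the rules $\sum_{v\in S}x_v\le k$ for all $k$-sets $S$. In their intersection, at most $k-1$ coordinates exceed 1. Its measure is thus at most $(kn)^{k-1}$.

Select any $s$ rules, and let $x$ be uniform in $[0,1+4\varepsilon]^n$. A rule can fail only if each of its coordinates is within $4k\varepsilon$ of the upper endpoint. This has probability at most $\rho=(4k\varepsilon)^k\le1/2$. The rules are decreasing events, and decreasing events under a product measure are positively correlated [Har60]. The selected rules therefore admit measure at least
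$$(1+4\varepsilon)^n(1-\rho)^s\ge\exp(2\varepsilon n-2\rho s).$$
For this to be at most $\exp(\varepsilon n)(kn)^{k-1}$, we need $s\ge(\varepsilon n-k\ln(kn))/(2\rho)$. □

**Example 2** Convexity cannot be dropped. In $[0,1]^n$, consider the either-or conditions $\min(x_u,x_v)\le\tau$ for all pairs $u\ne v$. Together they admit volume at most $n\tau^{n-1}$. After any one is deleted, the rest admit volume at least $\tau^{n-2}$. For small $\tau$, all $\binom n2$ conditions must be kept.

**Theorem 12** *For every even $n$ there is a log of two executions with the following property. For $s\ge n$, the entropy of every fitting marked graph with at most $s$ edges exceeds the least possible by at least $\frac{\ln2}n\lfloor n^2/(512s)\rfloor$.*

**Proof:** Split the activities into sets $V_1$ and $V_2$ of size $w=n/2$. Both executions list $V_1$ and then $V_2$. One lists each set in increasing order, and the other in decreasing order. The most precise graph alternates a permutation of $V_1$ with a permutation of $V_2$, so its entropy is $\ln((w!)^2)/n$.

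Let $Q$ fit the log and have at most $s$ edges. All its token-free edges go from $V_1$ to $V_2$. Put $a=\lfloor w^2/(128s)\rfloor\le w/256$, and order each set uniformly at random.

At least half of $V_2$ has in-degree at most $2s/w$. The first $a$ members of $V_2$ all have this property with probability at least $4^{-a}$. They then have at most $w/64$ in-neighbors in total. The last $16a$ members of $V_1$ avoid these in-neighbors with probability at least $(31/32)^{16a}\ge2^{-a}$.

When both events occur, the two groups can be interleaved in $\binom{17a}a\ge16^a$ ways, each giving a different execution of $Q$. Thus $N_1(Q)\ge2^a(w!)^2$, and $h(Q)\ge\ln N_1(Q)/n$ gives the claim. □

Finally we consider skipped activities, using Definitions 3–7 of [AGL98]. A graph there is *conformal* if its paths represent exactly the dependencies of the log and it is consistent with every logged execution. An execution is *consistent* if it begins at the source, ends at the sink, respects the dependencies, and induces a subgraph in which every vertex is reachable from the source.

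**Theorem 13** *When executions may skip activities, finding a conformal graph with the fewest extraneous executions is NP-hard.*

**Proof:** We reduce from minimum hitting set, with nonempty sets $S_1,\dots,S_p\subseteq Y$. The activities are the elements of $Y$ and four new ones, $a,b,c,d$. The log contains $aYbcd$ with $Y$ in increasing order and in decreasing order. For each $i$ it also contains $aS_icd$, with $S_i$ in any order.

The dependencies are $a<Y<b<c<d$, with the elements of $Y$ mutually independent. Every conformal graph contains the edges between consecutive levels. To admit the executions that skip $b$, it must also contain either $a\to c$ or the edges into $c$ from a hitting set $H$. Further edges cannot remove executions.

The graph given by $H$ admits the words $aSbcd$ with $S\ne\emptyset$ and the words $aScd$ with $S\cap H\ne\emptyset$, where $S\subseteq Y$ is listed in any order. Their number is a constant minus $\sum_{S\subseteq Y\setminus H}|S|!$, which makes it strictly increasing in $|H|$. The edge $a\to c$ gives more executions than any $H$. An optimal graph therefore reveals a minimum hitting set. □

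## 8 Summary

For fixed $k$ and $\varepsilon$, linearly many rules determine the volume of a $k$-local convex model to within $\exp(\varepsilon n)$. Linearly many edges determine the entropy of a live marked graph to within $\varepsilon$. In both classes, a polynomial-time miner can achieve fitness, small size, nearly optimal precision and generalization together.

The constants in our proofs are large, and we have not implemented the algorithms. For rules, the optimal exponent of $1/\varepsilon$ lies between $k-1$ and $2k$. For marked graphs it lies between 1 and 5. It remains open to determine these exponents and to find forms of choice for which comparable guarantees hold.
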